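\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Convex Rates for Arithmetically Simple Methods\\ with Aligned Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic gradient is aligned if its mean has inner product at least $\lambda_0\norm{\nabla F}^2$ with $\nabla F$, and its mean squared error is at most $\sigma_0^2+\sigma_1^2\norm{\nabla F}^2$. Fu, Gu, Nunez, and Vazquez analyze an arithmetically simple static Adam in this model. We determine the best possible rates in the model for an $L$-smooth convex function with a minimizer within distance $R$.

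In the worst case, every randomized algorithm with $T$ queries has optimality gap $\Omega(\eps_T)$ and squared gradient norm $\Omega(\eps_T^2/R^2)$, where $\eps_T=(L\sigma_0^2R^4/(\lambda_0^2T))^{1/3}$. Static AdamW attains both bounds up to logarithms for every fixed momentum, and up to constants if its step size is halved on a fixed schedule. Weight decay is needed: on one two-dimensional instance, AdaGrad, Adam, and their static and arithmetically simple versions keep a constant optimality gap for every choice of parameters.
\end{abstract}

\section{Introduction}

A stochastic gradient method minimizes a function $F$ using approximations $g_j=G(\xi_j,x_j)$ of its gradient. AdaGrad~\cite{DHS} and Adam~\cite{KB} divide each coordinate of the step by the square root of a second-moment estimate. AdamW~\cite{LH} also multiplies the iterate by a weight-decay factor $1-\lambda\eta$. To make such methods easier to build in hardware, Fu~\cite{Fu} and Fu, Gu, Nunez, and Vazquez~\cite{FGNV} allow only addition, subtraction, multiplication, and division by a power of two. They call the resulting methods arithmetically simple. In the static versions, the denominator depends only on the number $T$ of iterations.

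The analysis in~\cite{Fu,FGNV} does not require $G$ to be unbiased. It assumes that, at every $x$,
\begin{align}
\ip{\nabla F(x)}{\E_\xi G(\xi,x)}&\ge\lambda_0\norm{\nabla F(x)}^2,\label{align}\\
\E_\xi\norm{G(\xi,x)-\nabla F(x)}^2&\le\sigma_0^2+\sigma_1^2\norm{\nabla F(x)}^2.\label{error}
\end{align}
The rate stated in~\cite{FGNV} is $\min_j\E\norm{\nabla F(x_j)}^2=O(T^{-1/2})$, for static Adam with sufficiently small momentum. Static AdamW is defined there but not analyzed.

We ask how far this guarantee can be improved when $F$ is convex, as it is in the experiments of~\cite{FGNV}. For unbiased gradients the answer is known. The optimality gap can be reduced to $O(T^{-1/2})$~\cite{Lan}, and so can the gradient norm (not squared), up to logarithms~\cite{AZ,Foster}. Under (\ref{align}) and (\ref{error}) the answer is different. Suppose that $F$ is convex and $L$-smooth, a minimizer lies within distance $R$ of the start, and $\sigma_0>0$. Put
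\begin{equation}\label{rate}
\eps_T=\left(\frac{L\sigma_0^2R^4}{\lambda_0^2\,T}\right)^{1/3}.
\end{equation}

Our main result, Theorem~\ref{lower-thm}, shows that no algorithm achieves a gap of smaller order than $\eps_T$, or a squared gradient norm of smaller order than $\eps_T^2/R^2$. The algorithm may be randomized, use any arithmetic, and query any points. Corollary~\ref{rate-cor} shows that an arithmetically simple AdamW attains both bounds. Thus convexity improves the rate $T^{-1/2}$ of~\cite{FGNV} to $T^{-2/3}$ and no further, and the optimal rate for the gap is $T^{-1/3}$. Theorem~\ref{example-thm} shows that without weight decay the methods of~\cite{FGNV} need not approach the minimum value at all.

Conditions of the form (\ref{align}) and (\ref{error}) go back to the pseudogradient methods of Polyak and Tsypkin~\cite{PT}; see also~\cite[Chapter 4]{BT}. Bottou, Curtis, and Nocedal~\cite{BCN} use them together with the further requirement $\norm{\E G}=O(\norm{\nabla F})$. Demidovich et al.~\cite{Zoo} prove nonconvex, Polyak--\L{}ojasiewicz, and strongly convex upper bounds in a model that contains ours. Lower bounds have been studied for other biased oracles: relative error~\cite{VG}, biased derivatives of nonconvex functions~\cite{SB}, and oracles whose user trades bias against variance~\cite{Hu}. The exponent $1/3$ also occurs in~\cite{Hu}, where it comes from statistical noise. Our hard oracle is deterministic. We know of no earlier determination of the convex rates under (\ref{align}) and (\ref{error}).

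Our proofs borrow three ideas. Chain functions that reveal one coordinate per query are classical~\cite{Nes}. Placing the chain at random in a large space is the standard way to handle randomized algorithms~\cite{WS,CDHS}. The upper bound follows the Frank--Wolfe view of weight decay, which Xie and Li~\cite{XL} applied to normalized steepest descent with exact gradients. The new ingredient is a chain for which the \emph{square} of the whole gradient is bounded by a multiple of the \emph{first power} of its revealed part. This lets a normalized partial gradient satisfy (\ref{align}) for $T$ queries.

\section{Preliminaries}

Norms are Euclidean, and matrix norms are operator norms. We write $e_\ell$ for a coordinate vector, $p(\ell)$ for the $\ell$-th coordinate of $p$, and $\one$ for the all-ones vector. A function is $L$-smooth if its gradient is $L$-Lipschitz. Fix $L,R,\sigma_0>0$, $\sigma_1\ge0$, and $\lambda_0\in(0,1]$.

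\begin{definition}
An \emph{instance} is a pair $(F,G)$ on a Euclidean space such that
\begin{enumerate}
\item $F$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\norm{x^*}\le R$;
\item $G$ satisfies (\ref{align}) and (\ref{error}) at every point.
\end{enumerate}
We write $F^*=F(x^*)$. An \emph{algorithm} knows the dimension and the parameters. It chooses each query $x_j$ from its own random seed and the earlier answers, and receives $G(\xi_j,x_j)$ with a fresh independent sample $\xi_j$.
\end{definition}

We use three standard facts. Smoothness gives
\begin{equation}\label{descent}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac L2\norm{y-x}^2.
\end{equation}
Condition (\ref{error}) gives
\begin{equation}\label{second}
\E_\xi\norm{G(\xi,x)}^2\le2\sigma_0^2+2(1+\sigma_1^2)\norm{\nabla F(x)}^2.
\end{equation}
Finally, for $c>0$ the function $u\mapsto\sqrt{c^2+\norm u^2}$ is convex, $1$-Lipschitz, and $(1/c)$-smooth.

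\section{Algorithms}

We recall the scheme of~\cite{FGNV}, allowing the step size to vary. The start point is the origin.

\medskip
\noindent{\bf Algorithm} Generalized-AdamW

\noindent Input: $\beta,\theta\in[0,1)$, weight decay $\lambda\ge0$, step sizes $\eta_j>0$, a number $T$ of steps, and a nondecreasing function $S:[0,\infty)\to(0,\infty)$, which may depend on $T$.

\noindent Steps:
\begin{enumerate}
\item Let $x_1=m_0=v_0=0$.
\item For $j=1,\ldots,T$, let $g_j=G(\xi_j,x_j)$ and compute, coordinate by coordinate,
\[
m_j=\beta m_{j-1}+(1-\beta)g_j,\quad
v_j=\theta v_{j-1}+(1-\theta)g_j^2,\quad
x_{j+1}=(1-\lambda\eta_j)x_j-\eta_j\frac{m_j}{S(v_j)}.
\]
\end{enumerate}
\noindent{\bf End of Algorithm}
\medskip

AdamW has $S(v)=\sqrt{v+\epsilon}$. Its arithmetically simple versions have $S(v)=2^{\lfloor(n+1)/2\rfloor}$ or $S(v)=2^{\lceil(n+1)/2\rceil}$, where $n=\lfloor\log_2(v+\epsilon)\rfloor$. Static AdamW has constant $S$ and constant $\eta_j$. Setting $\lambda=0$ gives the corresponding versions of Adam, and setting $\lambda=\beta=0$ gives the versions of AdaGrad in~\cite{FGNV}.

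For the upper bound we take $\lambda=1/2$, $\eta_j=2\mu_j$, and $S\equiv2/\kappa$. The update becomes
\begin{equation}\label{update}
x_{j+1}=(1-\mu_j)x_j-\gamma_jm_j,\qquad\gamma_j=\kappa\mu_j.
\end{equation}
We will choose $\kappa$ and all $\mu_j$ to be powers of two, so the method is arithmetically simple.

\section{Some Technical Lemmas}\label{lemma-sec}

The hard objective will have the form $f(p)+\psi(u)$. The oracle will report a direction in the variable $p$ only, and this direction will satisfy (\ref{align}) for the whole gradient. As long as the oracle can do this, the algorithm learns nothing about $\psi$. In this section we construct $f$ and the direction.

Let $q=T^{-1/2}$. Define lower triangular $T\times T$ matrices $B$ and $C$ by
\[
(Bz)_i=z_i+q\sum_{l=1}^iz_l,\qquad C=B^{-1}.
\]

\begin{lemma}\label{chain-lemma}
We have $\norm B\le2\sqrt T$ and $\norm C\le1$. Let $1\le k\le T$, and let $r\in\R^T$ satisfy $r_i=1$ for all $i\ge k$. Put $z=Cr$ and $z'=(z_1,\ldots,z_k,0,\ldots,0)$. Then
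\[
\norm{z'}\ge\tfrac12,\qquad
\norm r\le2\sqrt T\norm{z'},\qquad
\norm z^2\le\sqrt T+2\norm r\norm{z'}.
\]
\end{lemma}

\begin{proof}
Clearly $\norm B\le1+qT\le2\sqrt T$. For any vector $z$ and any $k$, with $\tau=\sum_{i\le k}z_i$,
\begin{equation}\label{identity}
\sum_{i\le k}(Bz)_iz_i=\Big(1+\frac q2\Big)\sum_{i\le k}z_i^2+\frac q2\tau^2.
\end{equation}
The case $k=T$ gives $\norm{Bz}\ge\norm z$, so $\norm C\le1$.

Now let $r=Bz$ be as in the statement. For $i\le k$ we have $|r_i|\le|z_i|+q\sqrt k\norm{z'}\le2\norm{z'}$. Since $r_i=r_k=1$ for $i\ge k$, the first two inequalities follow.

For $k\le i<T$ we have $0=r_{i+1}-r_i=(1+q)z_{i+1}-z_i$. Also $z_k=1-q\tau$. Therefore
\[
\sum_{i>k}z_i^2\le\frac{z_k^2}{(1+q)^2-1}\le\frac{2+2q^2\tau^2}{2q}=\sqrt T+q\tau^2.
\]
By (\ref{identity}), $\norm{z'}^2+q\tau^2\le2\ip r{z'}\le2\norm r\norm{z'}$. This proves the third inequality.
\end{proof}

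Let $D\ge\sqrt T$, and let $\pi:\{0,1,\ldots,T\}\to\{1,\ldots,d\}$ be injective. Split $p\in\R^d$ into the coordinate $y_0=p(\pi(0))$, the chain $y=(p(\pi(1)),\ldots,p(\pi(T)))$, and the vector $\bar p$ of remaining coordinates. Define
\[
r(p)=C^\top y+\Big(1-\frac{y_0}D\Big)\one,\qquad
f_\pi(p)=\sqrt{T+\norm{r(p)}^2+\norm{\bar p}^2}.
\]
The purpose of $y_0$ is to provide a minimizer close to the origin.

\begin{lemma}\label{f-lemma}
The function $f_\pi$ is convex, $\sqrt2$-Lipschitz, and $(2/\sqrt T)$-smooth. It is minimized at $De_{\pi(0)}$. In the coordinates $(y_0,y,\bar p)$,
\[
a(p):=f_\pi(p)\nabla f_\pi(p)=\big(-\ip\one{r(p)}/D,\ Cr(p),\ \bar p\big),
\]
and the map $a$ is $2$-Lipschitz.
\end{lemma}

\begin{proof}
We have $\norm{C^\top y-y_0\one/D}\le\norm y+|y_0|$. Hence the linear part of the affine map $p\mapsto(r(p),\bar p)$ has norm at most $\sqrt2$. This map vanishes at $De_{\pi(0)}$. The function $f_\pi$ is its composition with $\sqrt{T+\norm{\cdot}^2}$, and $a$ is the gradient of half its squared norm. All the claims follow.
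\end{proof}

\begin{definition}\label{light-def}
Let $\zeta=1/(250T^2)$ and $1\le k\le T$. A point $p$ is \emph{$k$-light} if
\[
|p(\pi(i))|\le\zeta\norm p\qquad\text{for all }i\in\{0,k,k+1,\ldots,T\}.
\]
For any $p$, let $y^\circ=(y_1,\ldots,y_{k-1},0,\ldots,0)$ and $r^\circ=C^\top y^\circ+\one$. Define $h_k(p)\in\R^d$ by replacing the coordinate $\pi(i)$ of $p$ with $(Cr^\circ)_i$ for $i=1,\ldots,k$, and leaving all other coordinates unchanged.
\end{definition}

Lightness is unchanged by scaling $p$. The vector $h_k(p)$ depends on $\pi$ only through $\pi(1),\ldots,\pi(k)$.

\begin{lemma}\label{direction-lemma}
Let $p$ be $k$-light. Then $h_k(p)\ne0$, and $\alpha=\ip{\nabla f_\pi(p)}{h_k(p)}/\norm{h_k(p)}$ satisfies
\[
\alpha\ge\frac1{6\sqrt T},\qquad
\norm{\nabla f_\pi(p)}^2\le\frac{3T}{D^2}+20\alpha.
\]
\end{lemma}

\begin{proof}
Let $p^\circ$ be $p$ with the coordinates $\pi(0),\pi(k),\ldots,\pi(T)$ set to zero. We first work at $p^\circ$. We have $r(p^\circ)=r^\circ$. Since $C^\top$ is upper triangular, $r^\circ_i=1$ for $i\ge k$. Apply Lemma~\ref{chain-lemma} to $r^\circ$, with $z$ and $z'$ as in that lemma. Then $h_k(p^\circ)=(0,z',\bar p)$. Put
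\[
V=\norm{h_k(p^\circ)},\qquad W=f_\pi(p^\circ).
\]
Both $T$ and $\norm{r^\circ}^2$ are at most $4T\norm{z'}^2$, and $\norm{z'}\le\norm{r^\circ}$. With Lemma~\ref{f-lemma}, this gives
\begin{equation}\label{VW}
\tfrac12\le V\le W\le\sqrt{8T}\,V,\qquad
\norm{a(p^\circ)}\le\sqrt2\,W\le4\sqrt T\,V,\qquad
\ip{a(p^\circ)}{h_k(p^\circ)}=V^2.
\end{equation}
The third inequality of Lemma~\ref{chain-lemma} gives
\begin{equation}\label{a-bound}
\norm{a(p^\circ)}^2\le\frac{TW^2}{D^2}+\sqrt T+2\norm{r^\circ}\norm{z'}+\norm{\bar p}^2
\le\frac{TW^2}{D^2}+4WV.
\end{equation}
Here we used $\sqrt T\le W\le2WV$ and $\norm{r^\circ}\norm{z'}+\norm{\bar p}^2\le WV$ (Cauchy--Schwarz).

Next we bound $e=p-p^\circ$. From $y^\circ=B^\top(r^\circ-\one)$ we obtain
\[
\norm{y^\circ}\le2\sqrt T\big(\norm{r^\circ}+\sqrt T\big)\le8T\norm{z'},
\]
so $\norm{p^\circ}\le8TV$. Since $p$ is $k$-light,
\[
\norm e\le\zeta\sqrt{2T}\norm p\le\frac{8TV+\norm e}{176\,T^{3/2}},
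\qquad\text{and hence}\qquad\norm e\le\frac V{20\sqrt T}.
\]

Finally we pass from $p^\circ$ to $p$. We have $\norm{h_k(p)-h_k(p^\circ)}\le\norm e$, $\norm{a(p)-a(p^\circ)}\le2\norm e$, and $|f_\pi(p)-W|\le\sqrt2\norm e$. Thus $0.95V\le\norm{h_k(p)}\le1.05V$ and $0.9W\le f_\pi(p)\le1.1W$. By (\ref{VW}),
\[
\ip{a(p)}{h_k(p)}\ge V^2-\norm e\norm{a(p^\circ)}-2\norm e\norm{h_k(p)}\ge0.695V^2.
\]
Dividing by $f_\pi(p)\norm{h_k(p)}$ gives $\alpha\ge V/(2W)\ge1/(6\sqrt T)$. By (\ref{a-bound}),
\[
\norm{\nabla f_\pi(p)}^2\le\frac{2\norm{a(p^\circ)}^2+8\norm e^2}{0.81W^2}
\le\frac{3T}{D^2}+\frac{10V}W\le\frac{3T}{D^2}+20\alpha.\qedhere
\]
\end{proof}

\section{Lower Bound in Stochastic Model}

\begin{theorem}\label{lower-thm}
Suppose that $\eps_T\le\min\{LR^2,\ \sigma_0^2/(64L)\}$, and let $d=10^6T^6$. For every randomized algorithm there is an instance on $\R^{2d}$, with deterministic $G$ and $F(0)-F^*\le\eps_T$, such that with probability at least $1/2$ all the queries $x_1,\ldots,x_T$ satisfy
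\[
F(x_j)-F^*\ge\frac{\eps_T}{320}\qquad\text{and}\qquad\norm{\nabla F(x_j)}\ge\frac{\eps_T}{56R}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Set
\[
D=\Big(\frac{22\lambda_0LRT^2}{\sigma_0}\Big)^{1/3},\qquad
b=\frac R{2D},\qquad A=\frac{LR\sqrt T}{4D},\qquad\delta=\frac{LR^2T}{D^2}.
\]
Then $\delta=22^{-2/3}\eps_T\in[\eps_T/8,\eps_T]$. The hypothesis gives
\[
\frac T{D^2}=\frac\delta{LR^2}\le1,\qquad
\frac{D^4}{T^3}=\frac{22^{4/3}\lambda_0^2L\eps_T}{\sigma_0^2}\le1,\qquad
A^2=\frac{L\delta}{16}\le\Big(\frac{\sigma_0}{32}\Big)^2.
\]

\emph{The objective.} For $\pi$ as in Section~\ref{lemma-sec}, $\ell\in\{1,\ldots,d\}$, and $x=(p,u)\in\R^d\times\R^d$, let
\[
\psi_\ell(u)=\frac{\sqrt T}D\sqrt{D^2+\norm{u-De_\ell}^2},\qquad
F(x)=Ab\,\big(f_\pi(p/b)+\psi_\ell(u/b)\big).
\]
The function $\psi_\ell$ is convex and $(1/\sqrt T)$-smooth, and $\norm{\nabla\psi_\ell}^2\le T/D^2\le1$. By Lemma~\ref{f-lemma}, $F$ is convex and smooth with constant $2A/(b\sqrt T)=L$. It also satisfies $\norm{\nabla F}\le\sqrt3A\le\sigma_0/2$. Its minimizer $bD(e_{\pi(0)},e_\ell)$ has norm $R/\sqrt2$. Since $Ab\sqrt T=\delta/8$, we have $F(0)-F^*=2(\sqrt2-1)\delta/8\le\eps_T$.

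\emph{The oracle.} If $p$ is $k$-light for some $k\le T$, take the least such $k$ and let
\begin{equation}\label{oracle}
G(x)=\frac{\sigma_0}2\left(\frac{h_k(p/b)}{\norm{h_k(p/b)}},\ 0\right).
\end{equation}
Otherwise let $G(x)=\nabla F(x)$, which satisfies (\ref{align}) and (\ref{error}). In case (\ref{oracle}), condition (\ref{error}) holds because $G(x)$ and $\nabla F(x)$ both have norm at most $\sigma_0/2$. To check (\ref{align}), let $\alpha$ be given by Lemma~\ref{direction-lemma} at $p/b$. Using $1\le6\sqrt T\alpha$ and $D^2\le T^{3/2}$, we get
\[
\lambda_0\norm{\nabla F(x)}^2\le\lambda_0A^2\Big(\frac{4T}{D^2}+20\alpha\Big)
\le\frac{44\lambda_0A^2T^{3/2}}{D^2}\,\alpha
=\frac{\sigma_0A\alpha}2=\ip{\nabla F(x)}{G(x)}.
\]
Thus $(F,G)$ is an instance for every $\pi$ and $\ell$.

\emph{The run of the algorithm.} Fix the seed of the algorithm. Choose $\pi$ and $\ell$ uniformly and independently. Consider a simulated run in which the $j$-th query $(p_j,u_j)$ is always answered by formula (\ref{oracle}), with $k$ the least element of $\{1,\ldots,j\}$ such that
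\[
|p_j(\pi(i))|\le\zeta\norm{p_j}\qquad\text{for all }k\le i<j.
\]
By induction, the $j$-th simulated query is a function of $\pi(1),\ldots,\pi(j-1)$ alone. If $p_j$ is $j$-light, its simulated answer is the true answer. So the two runs coincide if every simulated $p_j$ is $j$-light.

Given $\pi(1),\ldots,\pi(j-1)$, each of $\pi(0),\pi(j),\ldots,\pi(T)$ is uniform on a set of at least $d-T$ indices. At most $\zeta^{-2}$ coordinates of $p_j$ exceed $\zeta\norm{p_j}$ in absolute value. Hence the probability that some simulated $p_j$ is not $j$-light is at most
\[
\frac{T(T+1)\zeta^{-2}}{d-T}\le\frac14.
\]
The open balls of radius $D/\sqrt2$ around $De_1,\ldots,De_d$ are disjoint, and the simulated run is independent of $\ell$. So the probability that some simulated $u_j/b$ lies in the ball around $De_\ell$ is at most $T/d\le1/4$.

Therefore, with probability at least $1/2$, every true query has $\norm{u_j/b-De_\ell}\ge D/\sqrt2$. For such a query, the $u$-part of $F$ alone gives
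\[
F(x_j)-F^*\ge Ab\sqrt T\Big(\sqrt{3/2}-1\Big)\ge\frac\delta{40}\ge\frac{\eps_T}{320},
\qquad
\norm{\nabla F(x_j)}\ge\frac{A\sqrt T}{\sqrt3D}=\frac\delta{4\sqrt3R}\ge\frac{\eps_T}{56R}.
\]
This holds for every seed. By averaging, some fixed pair $(\pi,\ell)$ has the same property with probability at least $1/2$ over the seed.
\end{proof}

The theorem also shows why a bound on $R$ is needed for any improvement over~\cite{FGNV}. Suppose we only know that $F(0)-F^*\le\Delta$, where $0<\Delta\le\sigma_0^2/(64L)$. Choose $R$ so that $\eps_T=\Delta$. The hypothesis then holds for large $T$, and $\eps_T^2/R^2=(\sigma_0/\lambda_0)\sqrt{L\Delta/T}$. In that case the rate $T^{-1/2}$ cannot be improved even for convex $F$.

\section{Convergence in Stochastic Model}

We now show that (\ref{update}) matches Theorem~\ref{lower-thm}. We need the following inequalities:
\begin{equation}\label{steps}
0<\mu_T\le\cdots\le\mu_1\le\frac{1-\beta}2,\qquad
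0<\gamma_1\le\frac{(1-\beta)^2\lambda_0}{64L(1+\sigma_1^2)}.
\end{equation}
Let $\nu=(1-\beta)\lambda_0$, and let $w_j=\prod_{i=j+1}^T(1-\mu_i)$ for $0\le j\le T$. Sums over $j$ run from $1$ to $T$. Note that $w_{j-1}=(1-\mu_j)w_j$ and $\sum_jw_j\mu_j=1-w_0$. Define
\begin{gather*}
P_j=\E\norm{\nabla F(x_j)}^2,\qquad M_j=\E\norm{m_j}^2,\qquad U_j=\E\norm{m_j+x_j/\kappa}^2,\\
I_j=\E\ip{\nabla F(x_j)}{m_j},\qquad Q=\sum_jw_j\gamma_j^2\,\E\norm{g_j}^2.
\end{gather*}
These quantities are finite by (\ref{second}), smoothness, and induction. By (\ref{update}), $x_{j+1}-x_j=-\gamma_j(m_j+x_j/\kappa)$.

\begin{lemma}\label{sum-lemma}
Assume (\ref{steps}). Then
\[
\sum_jw_j\gamma_j^2M_j\le2Q,\qquad
\sum_jw_j\gamma_j^2U_j\le4Q,\qquad
\sum_jw_j\gamma_jI_j\ge\nu\sum_jw_j\gamma_jP_j-\frac{6LQ}{1-\beta}.
\]
\end{lemma}

\begin{proof}
For $j\ge i$ we have $\gamma_j\le\gamma_i$ and $w_j\le w_i(2/(1+\beta))^{j-i}$. Hence
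\begin{equation}\label{geometric}
\sum_{j=i}^Tw_j\beta^{j-i}\le\frac{2w_i}{1-\beta}.
\end{equation}
By convexity of the squared norm, $M_j\le(1-\beta)\sum_{i\le j}\beta^{j-i}\E\norm{g_i}^2$. Exchanging the sums and using (\ref{geometric}) proves the first inequality.

Let $Z_j=\E\norm{x_j/\kappa}^2$. Since $x_{j+1}/\kappa=(1-\mu_j)x_j/\kappa-\mu_jm_j$,
\[
\mu_j(1-\mu_j)U_j=(1-\mu_j)Z_j-Z_{j+1}+\mu_jM_j.
\]
Multiply by $w_j\mu_j$ and sum. With $Y_j=w_{j-1}Z_j\ge0$, we obtain
\[
\frac12\sum_jw_j\mu_j^2U_j\le\sum_j\mu_j(Y_j-Y_{j+1})+\sum_jw_j\mu_j^2M_j.
\]
The first sum on the right is at most zero, because $Y_1=0$ and $\mu_j$ is nonincreasing. Multiplying by $2\kappa^2$ proves the second inequality.

By (\ref{align}), $I_1\ge\nu P_1$. For $j\ge2$, (\ref{align}) and smoothness give
\begin{align*}
I_j&\ge\nu P_j+\beta I_{j-1}+\beta\,\E\ip{\nabla F(x_j)-\nabla F(x_{j-1})}{m_{j-1}}\\
&\ge\nu P_j+\beta I_{j-1}-\frac{\beta L\gamma_{j-1}}2(U_{j-1}+M_{j-1}).
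\end{align*}
Therefore $I_j\ge\nu P_j-\frac L2\sum_{i<j}\beta^{j-i}\gamma_i(U_i+M_i)$. Multiply by $w_j\gamma_j$ and sum. The third inequality follows from (\ref{geometric}) and the first two.
\end{proof}

\begin{theorem}\label{upper-thm}
Assume (\ref{steps}). For every instance, the iterates of (\ref{update}) satisfy
\[
\E F(x_{T+1})-F^*+\frac{\kappa\nu}2\sum_jw_j\mu_jP_j
\le\frac{w_0LR^2}2+\frac{R^2}{\kappa\nu}+\frac{16L\kappa^2\sigma_0^2}{1-\beta}\sum_jw_j\mu_j^2.
\]
\end{theorem}

\begin{proof}
By convexity and $\norm{x^*}\le R$,
\[
\ip{\nabla F(x_j)}{x_j}\ge F(x_j)-F^*-R\norm{\nabla F(x_j)}
\ge F(x_j)-F^*-\frac{\kappa\nu}4\norm{\nabla F(x_j)}^2-\frac{R^2}{\kappa\nu}.
\]
Let $\Delta_j=\E F(x_j)-F^*$. By (\ref{descent}) and (\ref{update}),
\[
\Delta_{j+1}\le(1-\mu_j)\Delta_j+\frac{\mu_jR^2}{\kappa\nu}+\frac\nu4\gamma_jP_j-\gamma_jI_j+\frac L2\gamma_j^2U_j.
\]
Multiply by $w_j$, sum, and apply Lemma~\ref{sum-lemma}:
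\[
\Delta_{T+1}\le w_0\Delta_1+\frac{R^2}{\kappa\nu}-\frac{3\nu}4\sum_jw_j\gamma_jP_j+\frac{8LQ}{1-\beta}.
\]
By (\ref{second}) and (\ref{steps}),
\[
\frac{8LQ}{1-\beta}\le\frac{16L\kappa^2\sigma_0^2}{1-\beta}\sum_jw_j\mu_j^2+\frac\nu4\sum_jw_j\gamma_jP_j.
\]
Since $\Delta_1\le LR^2/2$, the theorem follows.
\end{proof}

It remains to choose the parameters. Write $[a]$ for the least number $2^t\ge a$ with integer $t$. Formula (\ref{rate}) defines $\eps_n$ for every real $n>0$.

\begin{corollary}\label{rate-cor}
Fix any $\beta\in[0,1)$. Use one of the following schedules:
\begin{enumerate}
\item (halving) $n=T$ and $\mu_j=[2/(j+j_0)]$, where $j_0=\lceil\sqrt T\rceil$;
\item (static AdamW) $n=T/\ln T$ and $\mu_j=[1/n]$.
\end{enumerate}
Let $\kappa=[R^2/(\lambda_0\eps_n)]$. Let $J$ be an independent random index with $\Pr(J=j)$ proportional to $w_j\mu_j$. For all $T$ above a threshold depending only on $L,R,\lambda_0,\sigma_0,\sigma_1,\beta$,
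\[
\E F(x_{T+1})-F^*=O\Big(\frac{\eps_n}{1-\beta}\Big),\qquad
\min_{j\le T}\E\norm{\nabla F(x_j)}^2\le\E\norm{\nabla F(x_J)}^2=O\Big(\frac{\eps_n^2}{(1-\beta)^2R^2}\Big),
\]
with absolute constants.
\end{corollary}

\begin{proof}
For the first schedule,
\[
w_j\le\prod_{i=j+1}^T\frac{i+j_0-2}{i+j_0}\le\Big(\frac{j+j_0}{T+j_0}\Big)^2,\qquad\mu_j\le\frac4{j+j_0}.
\]
For the second, $w_0\le e^{-T/n}=1/T$ and $\sum_jw_j\mu_j^2\le\mu_1\le2/n$. In both cases $w_0\le4/T$ and $\sum_jw_j\mu_j^2\le16/n$. Since $\kappa$ has order $n^{1/3}$, both $\mu_1$ and $\gamma_1$ tend to zero, so (\ref{steps}) holds for large $T$.

We have $R^2/(\kappa\nu)\le\eps_n/(1-\beta)$ and $L\kappa^2\sigma_0^2/n\le4\eps_n$. The right side in Theorem~\ref{upper-thm} is therefore at most
\[
\frac{2LR^2}T+\frac{1025\,\eps_n}{1-\beta}\le\frac{1026\,\eps_n}{1-\beta}
\]
for large $T$. This proves the first bound. For the second, divide by $\kappa\nu(1-w_0)/2$.
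\end{proof}

\begin{corollary}
For all large $T$, consider algorithms that make $T$ queries and then output a point. Over instances of all dimensions, the optimal worst-case expected gap is $\Theta(\eps_T)$, and the optimal worst-case expected squared gradient norm is $\Theta(\eps_T^2/R^2)$. The constants are absolute, and an arithmetically simple method attains both rates.
\end{corollary}

\begin{proof}
For the lower bounds, count the output as one more query in Theorem~\ref{lower-thm}. For the upper bounds, use the halving schedule with, for example, $\beta=1/2$.
\end{proof}

\section{An Example: Adam vs.\ AdamW}

Corollary~\ref{rate-cor} applies to every instance. We give one instance on which Generalized-AdamW fails whenever the weight decay is zero. The oracle leads the iterates away from the minimizer along a curve on which $F$ decreases too slowly. The gradient tends to zero along this curve, so the example does not conflict with a bound on the gradient norm.

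\begin{lemma}\label{plane-lemma}
For $(p,y)\in\R^2$ let
\[
\Phi(p,y)=\max_{0\le t\le1}\,(3t^2p-2t^3y),\qquad H=\sqrt{1+\Phi^2}-1.
\]
Then $H$ is convex and $25$-smooth, with minimum $H(0,0)=0$. If $p,y>0$, then $\nabla H=\omega\cdot(3t^2,-2t^3)$, where $t=\min\{p/y,1\}$ and $0\le\omega\le1$.
\end{lemma}

\begin{proof}
The function $\Phi$ is convex, nonnegative, and $\sqrt{13}$-Lipschitz. On $[0,\infty)$, the function $\chi(s)=\sqrt{1+s^2}-1$ has $0\le\chi'(s)\le\min\{s,1\}$ and $0\le\chi''\le1$. So $H=\chi(\Phi)$ is convex and is minimized at the origin.

The derivative of $3t^2p-2t^3y$ in $t$ is $6t(p-ty)$. It follows that $\Phi=p^3/y^2$ on the sector $0<p<y$, and $\Phi=\max\{0,3p-2y\}$ elsewhere. The two gradients agree on the ray $p=y>0$. Hence $\Phi$ is continuously differentiable where it is positive. As $\chi'(0)=0$, $H$ is continuously differentiable everywhere, and the formula for $\nabla H$ holds with $\omega=\chi'(\Phi)$.

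On the sector, $\Phi\le y$ and $\norm{\nabla^2\Phi}=6t(1+t^2)/y\le12/y$. Outside it, $\Phi$ is piecewise linear. Thus, away from three rays,
\[
\norm{\nabla^2H}\le\norm{\nabla\Phi}^2+\Phi\norm{\nabla^2\Phi}\le25.
\]
Since $\nabla H$ is continuous, it is $25$-Lipschitz.
\end{proof}

\begin{theorem}\label{example-thm}
There is an instance on $\R^2$, with deterministic $G$, on which Generalized-AdamW with $\lambda=0$ satisfies
\[
F(x_j)-F^*\ge\frac{R\min\{\sigma_0,LR\}}{6250}\qquad\text{for all }j.
\]
The same instance works for all $T$, $\beta$, $\theta$, step sizes $\eta_j$, and nondecreasing functions $S$.
\end{theorem}

\begin{proof}
Let $b=R/10$ and $A=\min\{\sigma_0,LR\}/250$. Use the coordinates $(p,y)=(6,8)+x/b$, and put $F(x)=Ab\,H(p,y)$. By Lemma~\ref{plane-lemma}, $F$ is convex and $L$-smooth, $F^*=0$, and the minimizer $-b\cdot(6,8)$ has norm $R$. Let
\[
c(y)=y^{2/3}+y^{1/3},\qquad\Omega=\{(p,y):y\ge8,\ p\ge c(y)\}.
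\]
The function $c$ is concave, $c(8)=6$, and $0<c'(y)<1$ for $y\ge8$. Define
\[
G(x)=-\frac{\sigma_0}4\big(c'(y),1\big)\quad\text{on }\Omega,\qquad G(x)=\nabla F(x)\quad\text{elsewhere}.
\]

Condition (\ref{error}) holds because $\sqrt2\sigma_0/4+\sqrt{13}A\le\sigma_0$. We check (\ref{align}) on $\Omega$. Let $t_0=c(y)/y$, so that $t_0\le\min\{2y^{-1/3},1\}$. Then
\[
2t_0-3c'(y)=y^{-2/3}\ge t_0^2/4.
\]
The number $t=\min\{p/y,1\}$ lies in $[t_0,1]$, where $2t-t^2/4$ is increasing. So $2t-3c'(y)\ge t^2/4$. Since $A\le\sigma_0/208$,
\[
\ip{\nabla F}G=\frac{\sigma_0A\omega}4\,t^2\big(2t-3c'(y)\big)
\ge\frac{\sigma_0A\omega}{16}\,t^4\ge13A^2\omega^2t^4\ge\norm{\nabla F}^2.
\]
Thus $(F,G)$ is an instance.

We show by induction that the iterates $(p_j,y_j)$ stay in $\Omega$ and that $y_j$ increases. The first iterate is $(6,8)\in\Omega$. Suppose the claim holds up to $j$. Then $-m_j$ is a nonzero nonnegative combination of the vectors $(c'(y_i),1)$ with $i\le j$, and $c'(y_j)\le c'(y_i)<1$. Also $v_j(1)\le v_j(2)$, so $S(v_j(1))\le S(v_j(2))$. Consequently $y_{j+1}>y_j$ and
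\[
p_{j+1}\ge p_j+c'(y_j)(y_{j+1}-y_j)\ge c(y_j)+c'(y_j)(y_{j+1}-y_j)\ge c(y_{j+1}).
\]
This completes the induction.

On $\Omega$ we have $\Phi\ge3t_0^2p-2t_0^3y\ge t_0^3y\ge1$. Therefore $F(x_j)\ge(\sqrt2-1)Ab\ge0.4Ab$, which is the stated bound.
\end{proof}

The proof uses only one property of the second moments, namely $v_j(1)\le v_j(2)$. It therefore also covers the original AdaGrad, in which $v_j=\sum_{i\le j}g_i^2$.

\section{Summary}

For smooth convex functions in the stochastic model of~\cite{Fu,FGNV}, the optimal rates are $T^{-1/3}$ for the gap and $T^{-2/3}$ for the squared gradient norm. Restricting to arithmetically simple methods costs only a constant factor. Removing weight decay from Generalized-AdamW can prevent convergence in value. Both negative results use a bias that does not shrink with the gradient, which (\ref{error}) permits when $\sigma_0>0$. They do not apply to unbiased oracles or under the further requirement of~\cite{BCN}. We have not determined whether the logarithm for constant step size is necessary, or how far the dimension in Theorem~\ref{lower-thm} can be reduced.

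\end{document}
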